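# Force Quantization and Link Loss in Sampled Distributed Optimization with Flocking

Claude

*Autonomous unpublished manuscript*

Yang, Zhang, and Chen proposed a controller under which double integrators flock and optimize their common velocity, using a bounded potential and a signum coupling of gain $\alpha$. We ask which of these two terms holds the flock together when the controller is sampled with period $h$. We assume smooth strongly convex costs, an optimum interior to the constraints, $\alpha\ge1$, and small $h$. First, for quadratic costs, a flock that stays connected and loses links only finitely often converges exactly to the optimal velocity, measured as a mean over one period. The force left unbalanced by the potential approaches multiples of $\alpha/2$, hence zero for large $\alpha$. Next, suppose that the potential is too weak to balance the cost gradients and that $\alpha$ is large. The continuous-time flock can then keep its formation forever, but the sampled flock loses a link within time $O((\alpha h)^{-2})$. With a small hysteresis in the links, it becomes permanently disconnected on the same time scale. Finally, examples show that this order is attained at high gain and that the last statement fails without hysteresis.

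## 1. Introduction

Signum couplings are popular in distributed optimization because a finite gain enforces exact agreement. Rahili and Ren [2] used them for time-varying costs, and Lin et al. [3] for constrained problems. Yang et al. [1] applied such a coupling to the velocities of mobile agents and added a bounded potential of the type introduced by Olfati-Saber [4]. These algorithms run in continuous time.

In discrete time the signum term chatters. Zhang et al. [5] proved that, with a constant step, the sign-based iteration reaches a neighborhood of the optimum proportional to the step. Doostmohammadian and Pequito [6] bounded the chattering amplitude and the optimality gap of a related constrained algorithm. Galias and Yu [7] and Huber et al. [8] analyzed discretized sliding modes. Long and Narayanan [9] proved that the unforced sign iteration on a fixed graph eventually has period one or two.

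The model of [1] raises a question that these results leave open. Its decision variable is a velocity, and the integral of that velocity determines the graph. A small error with zero mean is harmless, whereas any persistent bias between neighbors eventually breaks their link. *Can a sampled signum coupling hold together agents that prefer different velocities?* To our knowledge this has not been studied.

We make three contributions, under the assumptions of Section 3. The first is an estimate, valid on switching graphs in every dimension, showing that links which persist can sustain only quantized net forces. At large gain the only available value is zero, so the potential must carry the whole load. The second is exact convergence with a constant sampling period when the flock stays connected and loses links only finitely often. It holds for quadratic costs, and a proximal variant extends it to nonquadratic costs and active constraints. The third is a pair of bounds for the time at which an overloaded flock, started at the optimal velocity, first loses a link. At large gain this time lies between the orders $(\alpha h)^{-1}$ and $(\alpha h)^{-2}$, and both orders occur.

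Section 2 collects notation and two lemmas. Section 3 describes the sampled system. Section 4 states and proves the results. Section 5 gives two examples, and Section 6 concludes.

## 2. Notations and Preliminaries

*Notations.* The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ have their usual meanings. The function $\operatorname{sgn}$ acts on each component, with $\operatorname{sgn}0=0$. The projection onto a closed convex set $X$ is $P_X$. A vector without an agent index is the stack of the $N$ agents' vectors. For a set $\mathcal E$ of undirected links, put
$$\|v\|_{\mathcal E}=\sum_{\{i,j\}\in\mathcal E}\|v_i-v_j\|_1 .$$
The imaginary unit is $\iota$.

**Lemma 1.** *Let the closed convex set $X$ contain the ball of radius $r$ about $0$. For $v\notin X$, the unit vector $\nu$ in the direction of $v-P_X(v)$ satisfies*
$$\nu^Tv\ge r. \tag{1}$$

*Proof.* Since $r\nu\in X$, we have $\nu^T(r\nu-P_X(v))\le0$. Also $\nu^Tv\ge\nu^TP_X(v)$. $\square$

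**Lemma 2.** *Let $\Phi$ have a $\kappa$-Lipschitz Hessian. Put $G=\nabla\Phi$, $\Psi(v)=v^TG(v)-\Phi(v)$, and $G_\pm=G(m\pm a)$. Then*
$$\begin{aligned}
\|G_++G_--2G(m)\|&\le\kappa\|a\|^2,\\
|\Psi(m+a)-\Psi(m-a)-m^T(G_+-G_-)|&\le\kappa\|a\|^3 .
\end{aligned}\tag{2}$$

*Proof.* The first bound is Taylor's formula. Since $\nabla\Psi(v)=\nabla^2\Phi(v)v$, the second expression is the absolute value of $\int_{-1}^1t\,a^T[\nabla^2\Phi(m+ta)-\nabla^2\Phi(m)]a\,dt$. $\square$

## 3. Problem Formulation

There are $N\ge2$ agents in $\mathbb R^n$, with $\dot x_i=v_i$ and $\dot v_i=u_i$. Agent $i$ knows a cost $f_i$ and a closed convex set $\Omega_i$. The target velocity $v^*$ minimizes $\sum_if_i$ over $\Omega=\bigcap_i\Omega_i\ne\emptyset$. The controller of [1] is
$$u_i=-\sum_{j\ne i}\nabla V(x_i-x_j)-\alpha\sum_{j:\{i,j\}\in\mathcal E}\operatorname{sgn}(v_i-v_j)-\nabla f_i(v_i)-\beta\nu_i(v_i). \tag{3}$$
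Here $\mathcal E$ consists of the pairs at distance less than $R$. The vector $\nu_i(v)$ is the unit vector along $v-P_{\Omega_i}(v)$, and it is zero on $\Omega_i$.

*Assumption 3.* Each $f_i$ is twice differentiable, with $\mu I\le\nabla^2f_i\le MI$ for some $\mu>0$, and its Hessian is $\kappa$-Lipschitz. For quadratic costs we take $\kappa=0$. The potential $V$ is even, has a Lipschitz gradient, and is constant on $\|z\|\ge R$. We write $Q=\max\|\nabla V\|$.

*Assumption 4.* The set $\Omega$ contains a ball of radius $r>0$ about $v^*$.

The constraints may still be violated along a trajectory. Assumption 4 is dropped in Theorem 10.

We evaluate (3) at the times $kh$ and hold it constant in between. This gives exactly
$$v^{k+1}=v^k+hu^k,\qquad x^{k+1}=x^k+hm^k,\qquad m^k=\tfrac12(v^k+v^{k+1}), \tag{4}$$
where $m^k$ is the mean velocity over one period. Put $\eta=\alpha h$.

We allow a hysteresis $\varepsilon\in[0,R)$ in the links used by the signum term, a device taken from [10]. The initial links are the pairs at distance less than $R$. At later sampling instants, a link is *lost* when its length is at least $R$, and an absent link is added when its length is less than $R-\varepsilon$. The choice $\varepsilon=0$ gives the graph of [1]. Write $\mathcal G^k$ for the graph at step $k$, $\mathcal E^k$ for its links, and $L_K$ for the number of losses up to step $K$, counted with repetition.

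Let $g_i=\nabla f_i(v^*)$, so that $\sum_ig_i=0$ by Assumption 4. Define
$$W(x)=\sum_{i<j}V(x_i-x_j)+\sum_ig_i^Tx_i . \tag{5}$$
This function is invariant under common translations, so it is bounded on the configurations whose graph is connected. Let $B=\sup\|\nabla W\|_\infty$, and let $\Lambda$ be a Lipschitz constant of $\nabla W$. The vector $\nabla W(x)$ is the force that the signum term must supply for the formation $x$ to travel rigidly at velocity $v^*$.

*Definition 5.* Put $\delta_\alpha(x)=\operatorname{dist}\big(\nabla W(x),\frac\alpha2\mathbb Z^{Nn}\big)$. The flock is *overloaded* if $\inf_x\|\nabla W(x)\|>0$. A *well of level $\lambda$* is a connected component of $\{W<\lambda\}$ on which no pairwise distance equals $0$ or $R$ and the graph of pairs closer than $R$ is connected.

*Remark 6.* If $\alpha\ge4B$, then $\delta_\alpha=\|\nabla W\|$. The flock is overloaded whenever some set $S$ of agents satisfies $\|\sum_{i\in S}g_i\|>Q|S|(N-|S|)$, because the potential forces inside $S$ cancel.

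In all proofs we use the frame moving with $v^*$, so that $v^*=0$. Put $\Phi(v)=\sum_i(f_i(v_i)-f_i(0)-g_i^Tv_i)$ and $G=\nabla\Phi$. Then (3) reads
$$u=-\nabla W(x)-G(v)-\beta\nu-\alpha z,\qquad z\in\mathbb Z^{Nn},\quad \|z\|_\infty<N,\quad v^Tz=\|v\|_{\mathcal E}. \tag{6}$$
The blocks of $\nabla W$ sum to zero. Hence, on a connected graph,
$$|v^T\nabla W|\le B\sum_i\|v_i-v_1\|_1\le NB\|v\|_{\mathcal E}. \tag{7}$$

*Remark 7.* In continuous time, overload is harmless at large gain. Suppose that $\alpha\ge NB$, the initial graph is connected, and all $v_i(0)=v^*$. By (1), (6), and (7), $v^Tu\le0$ on the open set where the initial links are present. This inequality passes to the Filippov convexification. Hence every Filippov solution keeps the velocity $v^*$ and the initial formation forever.

## 4. Main Theorem and Convergence Analysis

The positive constants $c,C$ below depend only on $N,n,R,V$, the $f_i$ and $\Omega_i$, and a bound on the initial speeds. They do not depend on $\alpha,\beta,h,\varepsilon$, the initial positions, or time. In proofs, $C$ may change from line to line.

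**Theorem 8.** *Let Assumptions 3 and 4 hold. There are $c,C$ such that the following holds for (3)–(4) whenever $\alpha\ge1$, $\beta\ge0$, $(\alpha+\beta)h\le c$, and $\mathcal G^0$ is connected.*

*(a) If $\mathcal G^K$ is connected and $T=Kh$, then*
$$h\sum_{k<K}\Big[\sum_i\|m_i^k-v^*\|^2+\min\{\delta_\alpha(x^k),\eta\}^2\Big]\le C\big(1+\eta^2J+\kappa\eta^3T\big), \tag{8}$$
*where $J=L_K$ if $\varepsilon=0$, and $J=\min\{L_K,\eta^2T/\varepsilon^2\}$ otherwise.*

*(b) Suppose that the costs are quadratic, the graph is connected at infinitely many steps, and $\sup_KL_K<\infty$. Then $m_i^k\to v^*$ for every $i$, and $\delta_\alpha(x^k)\to0$. In particular, $\nabla W(x^k)\to0$ if $\alpha\ge4B$.*

*(c) Suppose that the costs are quadratic, $x^0$ lies in a well of level $\lambda$, and*
$$W(x^0)+\tfrac12\sum_i\|v_i^0-v^*\|^2<\lambda-C\eta .$$
*Then $x(t)$ stays in the well for all $t\ge0$. There is no collision or link loss, and (b) applies.*

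*(d) Suppose that the flock is overloaded and $\alpha\ge4B$. Then a link is lost by time $C\eta^{-2}$. If $\varepsilon\ge C\eta$, the graph is disconnected at every sampling instant after time $C\eta^{-2}$.*

The proof has three steps: an energy inequality, the quantization of the force, and the long-time consequences.

*Proof.* We decrease $c$ finitely many times, and we use $h\le\eta\le c$ throughout. Put
$$a^k=\tfrac h2u^k,\qquad b_k=\beta\sum_i\|\nu_i(v_i^k)\|.$$
Thus $v^k=m^k-a^k$, $v^{k+1}=m^k+a^k$, and $hb_k\le Nc$.

**Step 1: energy inequality.** If $2M^2h\le\mu$ and $\beta h\le r$, Lemma 1 gives
$$\begin{aligned}
\|v_i-hG_i(v)-h\beta\nu_i\|^2&\le(1-2\mu h+2M^2h^2)\|v_i\|^2-2h\beta(r-h\beta)\|\nu_i\|\\
&\le(1-\mu h)\|v_i\|^2 .
\end{aligned}$$
Therefore $\|v_i^{k+1}\|\le(1-\mu h/2)\|v_i^k\|+C\alpha h$, and so $\|v^k\|\le C\alpha$ for all $k$. By (6),
$$\|a^k\|\le C\eta+hb_k\le Cc . \tag{9}$$

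With $\Psi$ as in Lemma 2, define
$$E^k=\tfrac12\|v^k\|^2-\tfrac\eta2\|v^k\|_{\mathcal E^k}-\tfrac h2\Psi(v^k)+W(x^k). \tag{10}$$
When only the signum force acts, the first two terms equal $\frac12(v^k)^Tv^{k+1}$, which is half the potential of Long and Narayanan [9]. Since $0\le\Psi(v)\le M\|v\|^2$,
$$W(x^k)+\tfrac18\|v^k\|^2-C\eta^2\le E^k\le W(x^k)+\tfrac12\|v^k\|^2 . \tag{11}$$

Write $m=m^k$ and $a=a^k$. The increment of $\frac12\|v^k\|^2$ is $hm^Tu^k$. We treat the four forces in (6) separately, each with the matching part of (10).

The potential contributes
$$W(x^{k+1})-W(x^k)-hm^T\nabla W(x^k)\le\tfrac12\Lambda h^2\|m\|^2 .$$

By Lemma 2, Young's inequality, and (9), the costs contribute
$$\begin{aligned}
-hm^TG(v^k)-\tfrac h2[\Psi(v^{k+1})-\Psi(v^k)]
&\le-hm^TG(m)+\kappa h(\|m\|\|a\|^2+\|a\|^3)\\
&\le-\tfrac34\mu h\|m\|^2+C\kappa\eta^3h+Cc\,hb_k .
\end{aligned}$$

By Lemma 1 and (9), the constraints contribute
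$$-h\beta m^T\nu^k\le-hb_k(r-\|a\|)\le-\tfrac r2hb_k .$$

For a pair $e=\{i,j\}$ with $i<j$, put $w_e^k=v_i^k-v_j^k$ and $s_e^k=\operatorname{sgn}w_e^k$. The signum term contributes
$$-\eta m^Tz^k-\tfrac\eta2\big(\|v^{k+1}\|_{\mathcal E^{k+1}}-\|v^k\|_{\mathcal E^k}\big)
=-\frac\eta2\Big[\sum_{e\in\mathcal E^k}(w_e^{k+1})^Ts_e^k+\sum_{e\in\mathcal E^{k+1}}\|w_e^{k+1}\|_1\Big].$$
The links present at both steps give $-\eta S_k/2$, where
$$S_k=\sum_{e\in\mathcal E^k\cap\mathcal E^{k+1}}(w_e^{k+1})^T(s_e^k+s_e^{k+1}).$$
Every scalar term of $S_k$ is nonnegative. Added links give nonpositive contributions. A lost link satisfies $-(w_e^{k+1})^Ts_e^k\le\|w_e^{k+1}-w_e^k\|_1\le C\|a\|$, so it gives at most $C\eta^2+Cc\,hb_k$.

Adding the four contributions, we obtain for small $c$
$$E^{k+1}-E^k\le-\tfrac\mu2h\|m^k\|^2-\tfrac r4hb_k-\tfrac\eta2S_k+C\eta^2(L_{k+1}-L_k)+C\kappa\eta^3h. \tag{12}$$
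Let $D_K=\sum_{k<K}(h\|m^k\|^2+hb_k+\eta S_k)$. If $\mathcal G^0$ and $\mathcal G^K$ are connected, then $|W(x^0)|+|W(x^K)|\le C$. Hence (11) and (12) give $D_K\le C(1+\eta^2L_K+\kappa\eta^3T)$.

If $\varepsilon>0$, the length of a link varies by at least $\varepsilon$ between two of its losses. Thus
$$L_K\le N^2+\frac C\varepsilon\sum_{k<K}h\|m^k\|\le N^2+\frac C\varepsilon\sqrt{TD_K}.$$
Substituting this and using Young's inequality gives $D_K\le C(1+\eta^4T/\varepsilon^2+\kappa\eta^3T)$. In all cases,
$$D_K\le C(1+\eta^2J+\kappa\eta^3T). \tag{13}$$

**Step 2: force quantization.** Since $m^{k+1}-m^k=\frac h2(u^k+u^{k+1})$, we have
$$m^{k+1}-m^k=-h\nabla W(x^k)-hy^k-\tfrac\eta2(z^k+z^{k+1}), \tag{14}$$
where
$$2y^k=\nabla W(x^{k+1})-\nabla W(x^k)+G(v^k)+G(v^{k+1})+\beta(\nu^k+\nu^{k+1}).$$
Lemma 2 and (9) give $\|y^k\|\le C(\|m^k\|+\kappa\eta^2+b_k+b_{k+1})$.

Modulo $\eta/2$, the signum term in (14) disappears, whatever the graph and the signs may be. This reduction to a rotation is familiar from sigma-delta modulation [11]. We show that an appreciable rotation speed is incompatible with $m^k$ staying near zero.

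Fix one of the $Nn$ coordinates. Let $m_k$ and $q_k$ be that coordinate of $m^k$ and of $\nabla W(x^k)$. Set
$$\chi_k=\frac\eta{4\pi}\Big(\exp\frac{4\pi\iota m_k}\eta-1\Big),\qquad
p_k=\frac\alpha{4\pi}\Big(\exp\frac{-4\pi\iota q_k}\alpha-1\Big).$$
Then $|\chi_k|\le\min\{|m_k|,\eta\}$ and $|p_k|\ge\frac2\pi\operatorname{dist}(q_k,\frac\alpha2\mathbb Z)$. By (14), $\chi_{k+1}-\chi_k$ differs from $hp_k\exp(4\pi\iota m_k/\eta)$ by at most $h\|y^k\|$. Therefore
$$|\chi_{k+1}-\chi_k-hp_k|\le4\pi h|p_k||m_k|/\eta+h\|y^k\|. \tag{15}$$

Introduce the weights
$$\omega_k=\frac{\eta^2\,\overline{p_k}}{|p_k|^2+\eta^2},\qquad
\theta_k=\omega_kp_k\ge\tfrac12\min\{|p_k|,\eta\}^2 .$$
They satisfy $|\omega_k|\le\sqrt{\theta_k}\le\eta$. The maps $q_k\mapsto p_k\mapsto\omega_k$ are Lipschitz with absolute constants, so $|\omega_{k+1}-\omega_k|\le Ch\|m^k\|$. Multiplying (15) by $|\omega_k|$ and using $\theta_k/\eta\le\sqrt{\theta_k}$, we get
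$$h\theta_k\le\operatorname{Re}\big[\omega_k(\chi_{k+1}-\chi_k)\big]+Ch\sqrt{\theta_k}\,(\|m^k\|+\kappa\eta^2)+Ch(b_k+b_{k+1}).$$
The middle term on the right is at most $\frac12h\theta_k+Ch(\|m^k\|^2+\kappa\eta^3)$. Summation by parts gives
$$\Big|\sum_{k=0}^{K-2}\omega_k(\chi_{k+1}-\chi_k)\Big|\le2\eta^2+Ch\sum_{k=1}^{K-2}\|m^{k-1}\|\|m^k\|\le2\eta^2+CD_K .$$
Since also $h\theta_{K-1}\le\eta^2$, it follows that
$$h\sum_{k<K}\theta_k\le C(\eta^2+D_K+\kappa\eta^3T). \tag{16}$$
Summing (16) over the coordinates and using (13) proves (a).

**Step 3: long-time behavior.** Under the hypotheses of (b), the right side of (8) is bounded along a sequence $K\to\infty$. The series on the left therefore converges, and its terms tend to zero. This proves (b).

For (c), suppose that the trajectory stays in the well up to time $kh$. The graph is constant on the well, so no link has been lost, and (12) gives $E^k\le E^0$. By (11), $\|v^k\|\le C$ and $W(x^k)\le E^0+C\eta^2$. During the next period, $\|x(t)-x^k\|\le h(\|v^k\|+\|a^k\|)\le Ch$. Hence
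$$W(x(t))\le W(x^0)+\tfrac12\|v^0\|^2+C\eta<\lambda .$$
The continuous path $x(t)$ stays in the same component of $\{W<\lambda\}$, and induction proves (c).

For (d), take $c\le\inf\|\nabla W\|$. By Remark 6, the left side of (8) is at least $\eta^2T$. For small $c$, the term $C\kappa\eta^3T$ can be absorbed. Thus
$$T\le C(\eta^{-2}+J)\quad\text{whenever }\mathcal G^K\text{ is connected}.$$
If no link has been lost, then $\mathcal G^K$ is connected and $J=0$, which gives the first claim. If $\varepsilon/\eta$ is large enough, then $J\le\eta^2T/\varepsilon^2$ can be absorbed as well, which gives the second. $\square$

The next theorem bounds the lifetime from below, and determines its order for generic costs and weak potentials. Let $T_*$ be the time of the first link loss if $\varepsilon=0$, and the time of the first disconnection if $\varepsilon\ge\eta$.

**Theorem 9.** *In the setting of Theorem 8, with $c$ decreased if necessary, let $\alpha\ge2NB$ and $v_i^0=v^*$ for all $i$. Let $\varepsilon=0$ or $\varepsilon\ge\eta$, and put $\rho=\min_{i\ne j}\big|\|x_i^0-x_j^0\|-R\big|$.*

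*(a) $T_*\ge\rho/(C\eta)$.*

*(b) Fix the costs, the constraints, and the gains. Suppose that every coordinate of $(g_i-g_j)/\alpha$ is irrational for all $i\ne j$. There is $Q_0>0$ such that, for each potential with $Q\le Q_0$, we have $T_*=O(1/h)$ as $h\to0$.*

*Proof.* (a) Let $\Pi$ be the orthogonal projection onto $\{v_1=\dots=v_N\}$, and put $\tilde v=v-\Pi v$. Suppose that $\mathcal G^k$ is connected and that
$$\|v^k\|\le\min\{r,\,1/(4M\sqrt N)\}. \tag{17}$$
Then $\nu^k=0$, and $h\|u^k\|\le C_1\eta$ with $C_1$ depending only on $N,n$. Since $\|\tilde v^k\|\le\sqrt N\|v^k\|_{\mathcal E^k}$, (6) and (7) give $(\tilde v^k)^Tu^k\le-\alpha\|\tilde v^k\|/(4\sqrt N)$. Hence
$$\|\tilde v^{k+1}\|^2\le\|\tilde v^k\|^2-\frac{\eta\|\tilde v^k\|}{2\sqrt N}+C_1^2\eta^2 .$$
So $\|\tilde v^k\|$ does not increase when it exceeds $2\sqrt NC_1^2\eta$, and it never increases by more than $C_1\eta$ in one step.

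Moreover, $\Pi u^k=-\Pi Hv^k$, where $H=\int_0^1\nabla^2\Phi(tv^k)\,dt$ satisfies $\mu I\le H\le MI$. Therefore
$$\|\Pi v^{k+1}\|\le(1-\mu h)\|\Pi v^k\|+Mh\|\tilde v^k\|.$$
By induction, there is $A$, depending only on $N,n,\mu,M$, such that $\|v^k\|\le A\eta$ up to and including the first step of disconnection. For small $c$ this bound implies (17), which closes the induction. Relative positions thus move at speed at most $2A\eta$, and the graph cannot change before time $\rho/(2A\eta)$.

(b) Let $T=Kh<T_*$. Up to step $K$ the graph changes at most $C(1+T)$ times. For $\varepsilon=0$ this holds because links are only added. For $\varepsilon\ge\eta$, successive changes of one pair are at least $1/(2A)$ apart in time. Consequently (13) gives
$$D_K\le C(1+\eta^2T). \tag{18}$$
For $k\le K$ we also have
$$\|u^k+g+\alpha z^k\|_\infty\le\sigma:=NQ+MA\eta. \tag{19}$$

Choose an agent $i$ and a spatial coordinate in which $g_i\ne0$. For the rest of the proof, all vectors are read in that coordinate. Fix an integer $l>(4A+2N)\alpha/|g_i|$, and put
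$$\gamma=\min\big\{\operatorname{dist}\big(t(g_i-g_j)/\alpha,\mathbb Z\big):\ j\ne i,\ t=1,\dots,l\big\}>0 .$$
Neither $l$ nor $\gamma$ depends on $V$ or $h$. Take $Q_0$ and $h$ so small that $\sigma\le\min\{|g_i|/2,\gamma/(4l)\}$.

Consider a block of $l$ consecutive indices $k<K$ with $\mathcal E^k=\mathcal E^{k+1}$. The sum of $u_i^k+u_i^{k+1}$ over the block telescopes and has modulus at most $4A\alpha$. By (19), the sum of $z_i^k+z_i^{k+1}$ has modulus greater than $2N$. Hence some link $e=\{i,j\}$ has $s_e^k+s_e^{k+1}\ne0$ at two indices $k_1<k_2$ of the block. At these indices $S_k\ge|w_e^{k+1}|$.

By (19) again, $(w_e^{k_2+1}-w_e^{k_1+1})/\eta$ has distance at least $\gamma-2l\sigma\ge\gamma/2$ from $\mathbb Z$. So $S_{k_1}+S_{k_2}\ge\gamma\eta/2$, and the block contributes at least $\gamma\eta^2/2$ to $D_K$.

There are at least $T/(lh)-C(1+T)$ disjoint blocks of this kind. With (18), this yields $\gamma\alpha\eta T/(2l)\le C(1+\eta^2T)$. The claim follows for small $h$. $\square$

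When $v^*$ lies on the boundary of $\Omega$, exact convergence can be obtained by a change that needs no extra communication. Put $F_i=f_i+\beta\operatorname{dist}(\cdot,\Omega_i)$, and let $I_i^k$ be the sum of the first two terms of (3) at step $k$. Each agent evaluates its private terms at its mean velocity:
$$u_i^k=I_i^k-\xi_i^k,\qquad \xi_i^k\in\partial F_i(m_i^k). \tag{20}$$
This is a local proximal step, because $m_i^k$ is the unique minimizer of $F_i(p)+h^{-1}\|p-v_i^k-\frac h2I_i^k\|^2$.

**Theorem 10.** *Let Assumption 3 hold, and suppose that $v^*$ minimizes $\sum_iF_i$. Let $\alpha>0$ and $\Lambda h<2\mu$. If a trajectory of (4), (20) is connected at infinitely many steps and $\sup_KL_K<\infty$, then for every $i$*
$$m_i^k\to v^*,\qquad \operatorname{dist}\Big(-\sum_{j\ne i}\nabla V(x_i^k-x_j^k),\ \partial F_i(v^*)+\tfrac\alpha2\mathbb Z^n\Big)\to0 .$$
*In particular, no such trajectory exists for large $\alpha$ if some agent has $v^*\in\operatorname{int}\Omega_i$ and $\|\nabla f_i(v^*)\|>(N-1)Q$.*

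The hypothesis on $v^*$ holds for large $\beta$ whenever $\Omega$ has an interior point. In that case the normal cone of $\Omega$ at $v^*$ is the sum of those of the $\Omega_i$ [12, Corollary 23.8.1]. It suffices that $\beta$ exceed the norms of the resulting multipliers.

*Proof.* By the sum rule, there are $g_i\in\partial F_i(v^*)$ with $\sum_ig_i=0$. Use these vectors in (5), and omit the term $\Psi$ from (10). Strong convexity gives $(m^k)^T(\xi^k-g)\ge\mu\|m^k\|^2$. The potential and signum computations of Step 1 are unchanged. Hence, after the last loss,
$$E^{k+1}-E^k\le-h(\mu-\Lambda h/2)\|m^k\|^2 .$$
The energy is bounded below at the connected steps, so $m^k\to0$.

It follows that $u^k+u^{k+1}=2(m^{k+1}-m^k)/h\to0$, and that the potential forces at consecutive steps differ by $o(1)$. The subdifferential of $F_i$ is locally bounded, has closed graph, and has convex values. So the distance from $\frac12(\xi_i^k+\xi_i^{k+1})$ to $\partial F_i(v^*)$ tends to zero. Averaging (20) over two steps gives the second limit.

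For the agent in the last statement, $\partial F_i(v^*)=\{\nabla f_i(v^*)\}$. The vector $\nabla f_i(v^*)+\sum_{j\ne i}\nabla V(x_i-x_j)$ is bounded and bounded away from zero, so it cannot approach $\frac\alpha2\mathbb Z^n$ for large $\alpha$. $\square$

*Remark 11.* The bounds in [5, 6] confine the iterates to a band proportional to the step. A bound of that kind yields Theorem 9(a), but it cannot decide whether the formation drifts. Theorem 8 resolves the motion inside the band. It also carries the energy method of [9] over to costs, constraints, potentials, and switching links. The exact limit in Theorem 8(b) relies on the positions, which supply integral action in the sense of Wang and Elia [13]. The condition $\Lambda h<2\mu$ is the analogue of the passivity condition of Colgate and Schenkel [14] for a sampled spring.

## 5. Examples

Both examples are computed by hand. Take $N=2$, $n=1$, $V\equiv0$, $\Omega_i=[-1,1]$, and
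$$f_1(v)=\tfrac12(v-1)^2,\qquad f_2(v)=\tfrac12(v+1)^2 .$$
Then $v^*=0$, $B=1$, and the pair is overloaded. Let $\alpha\ge4$, let $(\alpha+\beta)h$ be small, and let $v_1^0+v_2^0=0$. The velocities below are $O(\eta)$, so the constraints are inactive. The differences $w=v_1-v_2$ and $d=x_1-x_2$ obey
$$w_{k+1}=w_k+h(2-w_k)-2\eta s_k,\qquad d_{k+1}=d_k+\tfrac h2(w_k+w_{k+1}). \tag{21}$$
Here $s_k=\operatorname{sgn}w_k$ if the link is present, and $s_k=0$ otherwise.

*Example 12 (the order $\eta^{-2}$ is attained).* Let $w_0=0$ and $d_0=R/2$. Consider (21) with the link always present, which agrees with the true motion until the first loss.

By induction, $-2\eta<w_k\le2\eta+3h$. Indeed, $2-w_k\in[1,3]$, and there are three cases:

- if $w_k<0$, then $0<w_{k+1}\le2\eta+3h$;
- if $w_k=0$, then $w_{k+1}=2h$;
- if $w_k>0$, then $-2\eta<w_{k+1}\le6h$.

These cases also show that $s_k+s_{k+1}\ge0$ and $S_k\le6h(s_k+s_{k+1})$. Summing (21) gives $2\eta\sum_{k<K}(s_k+s_{k+1})\le6T+C\eta$. Hence $\eta\sum_{k<K}S_k\le Ch(1+T)$.

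Now sum the identity
$$w_{k+1}w_{k+2}-w_kw_{k+1}=h(4-w_k-w_{k+1})w_{k+1}-2\eta S_k .$$
Since $d_K-d_0=h\sum_{k<K}w_{k+1}-\frac h2w_K$, the result is
$$|d_K-d_0|\le C(h+\eta^2)(1+T).$$
The link therefore survives for a time at least $1/(C(h+\eta^2))$. When $\alpha\ge h^{-1/2}$, this matches Theorem 8(d).

Raising the gain can thus shorten the life of the link. It lasts at least of order $h^{-1}$ for $\alpha=4$, and only of order $h^{-1/2}$ for $\alpha=h^{-3/4}$.

*Example 13 (permanent disconnection can fail without hysteresis).* Let $\varepsilon=0$ and $\alpha=4$, and put $\tau=1-h$. Substitution shows that the sequence of period four
$$(w_0,w_1,w_2,w_3)=\frac{2h\,\big(-5\tau^2-2\tau-3,\ \ 3\tau^2+2\tau+5,\ \ -\tau^2+2\tau-3,\ \ 3\tau^2-2\tau+1\big)}{1+\tau+\tau^2+\tau^3}$$
solves (21) with $(s_0,s_1,s_2,s_3)=(-1,1,0,1)$. The signs of $w_0,w_1,w_3$ agree with $s_0,s_1,s_3$.

Up to a common positive factor, the four increments of $d$ are
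$$1-\tau^2,\qquad(1+\tau)^2,\qquad-(1-\tau^2),\qquad-(1+\tau)^2 .$$
So $d$ is periodic, with a strict maximum at $k=2$. Choose $d_0$ so that $d_2=R$. The link is then absent exactly when $k\equiv2\pmod4$, and the sequence is a true trajectory.

This overloaded pair stays together forever by losing and regaining its link in every cycle. Hence the term $L_K$ cannot be removed from (8).

## 6. Conclusion

For smooth strongly convex costs with an interior optimum, sampling changes what holds the flock of [1] together. In continuous time, a large signum gain preserves any connected formation moving at the optimal velocity. Under sampling with a small period, a large gain cannot keep the links of an overloaded flock intact. For quadratic costs and large gain, a flock that does keep its links approaches formations balanced by the potential alone, and its mean velocities converge exactly.

Two cases remain open. We have treated an optimum on the boundary only for the proximal variant (20). For a fixed large gain and an arbitrary overloaded potential, we have located the first link loss only between the orders $h^{-1}$ and $h^{-2}$.

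## References

[1] Z. Yang, Q. Zhang, and Z. Chen, "Distributed constraint optimization with flocking behavior," *Complexity*, 2018.

[2] S. Rahili and W. Ren, "Distributed continuous-time convex optimization with time-varying cost functions," *IEEE Transactions on Automatic Control*, vol. 62, no. 4, pp. 1590–1605, 2017.

[3] P. Lin, W. Ren, and J. A. Farrell, "Distributed continuous-time optimization: nonuniform gradient gains, finite-time convergence, and convex constraint set," *IEEE Transactions on Automatic Control*, vol. 62, no. 5, 2017.

[4] R. Olfati-Saber, "Flocking for multi-agent dynamic systems: algorithms and theory," *IEEE Transactions on Automatic Control*, vol. 51, no. 3, pp. 401–420, 2006.

[5] J. Zhang, K. You, and T. Başar, "Distributed discrete-time optimization in multi-agent networks using only sign of relative state," arXiv:1709.08360, 2017.

[6] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," arXiv:2610.24431, 2026.

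[7] Z. Galias and X. Yu, "Analysis of zero-order holder discretization of two-dimensional sliding-mode control systems," *IEEE Transactions on Circuits and Systems II*, vol. 55, no. 12, 2008.

[8] O. Huber, V. Acary, and B. Brogliato, "Analysis of explicit and implicit discrete-time equivalent-control based sliding mode controllers," arXiv:1310.6004, 2013.

[9] J. Long and B. Narayanan, "Diffusion on graphs is eventually periodic," arXiv:1704.04295, 2017.

[10] M. Ji and M. Egerstedt, "Distributed coordination control of multiagent systems while preserving connectedness," *IEEE Transactions on Robotics*, vol. 23, no. 4, pp. 693–703, 2007.

[11] R. M. Gray, "Oversampled sigma-delta modulation," *IEEE Transactions on Communications*, vol. 35, no. 5, pp. 481–489, 1987.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proceedings of the 48th Annual Allerton Conference on Communication, Control, and Computing*, pp. 557–561, 2010.

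[14] J. E. Colgate and G. G. Schenkel, "Passivity of a class of sampled-data systems: application to haptic interfaces," *Journal of Robotic Systems*, vol. 14, no. 1, pp. 37–47, 1997.
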